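\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\MNV}{\mathrm{MNV}}
\newcommand{\MPV}{\mathrm{MPV}}
\newcommand{\MNVA}{\mathrm{MNV}_{\mathrm A}}
\newcommand{\MPVA}{\mathrm{MPV}_{\mathrm A}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}

\title[Maximal signed volume for Archimedean quasi-copulas]{A sharp threshold for the maximal signed volume of Archimedean quasi-copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the generator of a $k$-variate Archimedean copula is used in a dimension $d>k\ge2$, the result is a $k$-increasing quasi-copula, which may give negative volume to some boxes. Omladi\v c, Vuk and Zalar found the Maximal Negative Volume (MNV) over all $k$-increasing $d$-variate quasi-copulas. It grows exponentially if $k/d\to\kappa<1/2$, and it tends to zero only if $k/d\to1$. We determine asymptotically how far their bound can be improved in the Archimedean class. For fixed $k$ the gain is an explicit constant factor, a rescaled Favard constant. For $k/d\to\kappa\in(0,1)$ we find the exact exponential rate of the Archimedean MNV, which changes sign at a constant $\kappa_*\approx0.27886$. The transition has bounded width: the Archimedean MNV tends to $0$ if and only if $k-\kappa_*d\to+\infty$, and to $-\infty$ if and only if $k-\kappa_*d\to-\infty$. We treat positive volumes as well. All lower bounds come from Clayton quasi-copulas on cubes.
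\end{abstract}

\maketitle

\section{Introduction}

A quasi-copula has the boundary values, the monotonicity and the Lipschitz property of a copula, but it can assign negative mass to a box. The size of this mass shows how badly a probabilistic interpretation can fail. Its extreme values were found in dimension two by Nelsen et al.\ \cite{N02a}, in dimension three by De Baets et al.\ \cite{DDU07}, and in dimension four by \'Ubeda-Flores \cite{U23}. The general question, posed in the survey \cite{AMD20}, was settled in \cite{BOVZ,OVZ1}.

Arias-Garc\'ia, Mesiar and De Baets \cite{AMD17} introduced the classes of $k$-increasing quasi-copulas. They lead from all $d$-variate quasi-copulas ($k=1$) through the supermodular ones ($k=2$) to copulas ($k=d$). Omladi\v c, Vuk and Zalar \cite{OVZ2} proposed to compare these classes by their Maximal Negative and Maximal Positive Volumes, $\MNV(d,k)$ and $\MPV(d,k)$, and computed both. Their formula gives $|\MNV(d,k)|\ge(d-k)/k$, so negative volumes are uniformly small only when $k/d$ is close to $1$. Their bounds are attained, so any improvement needs more structure, and they suggest the study of subclasses.

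We consider the Archimedean subclass \cite{N02b,AMD17}, in which the parameter $k$ has a direct meaning. By a theorem of McNeil and Ne\v slehov\'a \cite{MN09}, a generator defines a $k$-variate copula exactly when it is $k$-monotone. Using such a generator with $d>k$ variables produces a $k$-increasing quasi-copula. The maximal negative volume is then the worst negative ``probability'' caused by exceeding the admissible dimension. To our knowledge, the bound of \cite{OVZ2} is the best one available for this quantity.

We show that for fixed $k$ this bound has the right order, and we find the correct constant. When $k$ is proportional to $d$, it is too large by an exponential factor, whose rate we determine. In particular, fix $\varepsilon>0$. The bound of \cite{OVZ2} guarantees volumes of at least $-\varepsilon$ only in dimensions $d\le(1+\varepsilon)k$. For Archimedean quasi-copulas the largest such dimension is $k/\kappa_*+O_\varepsilon(1)$, where $1/\kappa_*\approx3.586$ does not depend on $\varepsilon$.

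The Archimedean class is not convex, so the linear programs and the symmetrization of \cite{OVZ1,OVZ2} do not apply. We start instead from Williamson's representation \cite{W56}, brought into copula theory in \cite{MN09}. For fixed $k$ we combine three classical tools: Erd\H os's antichain argument \cite{E45}, the Bohr--Favard inequality \cite{H54} and Euler splines \cite{S73}. For growing $k$ we use Laplace inversion and the saddle point method (see \cite{D54}). The main work is to make these estimates sharp uniformly over boxes with unequal sides.

Section~\ref{sec:main} states the results and compares them numerically with those of \cite{OVZ2}. Section~\ref{sec:prep} reduces the problem to a single function of $d$ variables and establishes the necessary estimates. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:end} contains remarks and open questions.

\section{Statements of the main theorems}\label{sec:main}

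The volume of a box $\mathcal B=\prod_{j=1}^d[a_j,b_j]\subseteq[0,1]^d$ under a function $Q$ is
\[
V_Q(\mathcal B)=\sum_{S\subseteq\{1,\dots,d\}}(-1)^{|S|}Q(z^S),
\]
where $z^S_j=a_j$ for $j\in S$ and $z_j^S=b_j$ otherwise. A \emph{quasi-copula} is a function $Q\colon[0,1]^d\to[0,1]$ that is nondecreasing and $1$-Lipschitz in each variable, vanishes if some variable is $0$, and equals $u_j$ if all the other variables are $1$. It is \emph{$k$-increasing} if fixing any $d-k$ variables gives a function with nonnegative volumes on all $k$-dimensional boxes. Throughout, $2\le k<d$.

By \cite[Theorems 1 and 2]{OVZ2}, the least volume $\MNV(d,k)$ and the greatest volume $\MPV(d,k)$ in this class are the least and the greatest of the numbers
\begin{equation}\label{eq:OVZ}
(-1)^{n-k+1}\binom{d-1}{n}\Big/\binom{d-1}{k-1},\qquad n=k-1,\dots,d-1.
\end{equation}
Here we have used that the recursion in \cite{OVZ2} has the solution $\gamma_i^{(k)}=\binom{d-i+k-1}{k-1}$ for $i\ge k$.

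A \emph{generator} is a continuous nonincreasing function $\psi\colon[0,\infty]\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is strictly decreasing where it is positive. With $\psi^{-1}(0)=\min\{t:\psi(t)=0\}$, put
\[
Q_\psi(u_1,\dots,u_d)=\psi\big(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d)\big).
\]
Quasi-copulas of this form are called \emph{Archimedean}. We write $\MNVA(d,k)$ and $\MPVA(d,k)$ for the least and the greatest volume of a box under a $k$-increasing $d$-variate Archimedean quasi-copula.

Our first result concerns fixed $k$. Let
\[
\theta_k=2\Big(\frac2\pi\Big)^k\sum_{n=0}^\infty\frac{(-1)^{nk}}{(2n+1)^k}.
\]
For $k=2,\dots,6$ these numbers are $1,\frac12,\frac13,\frac5{24},\frac2{15}$.

\begin{theorem}\label{thm:fixed}
For every fixed $k\ge2$,
\[
\lim_{d\to\infty}\frac{\MNVA(d,k)}{\MNV(d,k)}=\lim_{d\to\infty}\frac{\MPVA(d,k)}{\MPV(d,k)}=\theta_k .
\]
\end{theorem}

For growing $k$ we need more notation. For $y,v>0$ and real $\tau$ let
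\begin{gather*}
\ell(y,\tau)=\log\big|1-e^{-y(1+i\tau)}\big|,\qquad L(\tau)=\tfrac12\log(1+\tau^2),\\
h(y)=\frac{y}{e^y-1},\qquad s(y)=\Big(\frac{y/2}{\sinh(y/2)}\Big)^2,\qquad I(v)=v-1-\log v .
\end{gather*}
The function $s$ decreases strictly from $1$ to $0$. For $\kappa\in(0,1)$ define $y_\kappa$ by $s(y_\kappa)=\kappa$, and put
\begin{align*}
R_1(\kappa)&=\max\{\ell(y,\tau)-\kappa L(\tau):\ 0<y\le y_\kappa,\ \tau\ge0\},\\
R_2(\kappa)&=\ell(y_\kappa,0)+\kappa\, I\big(1-h(y_\kappa)/\kappa\big),\\
R(\kappa)&=\max\{R_1(\kappa),R_2(\kappa)\}.
\end{align*}
The expression in $R_1$ tends to $-\infty$ as $\tau\to\infty$, uniformly in $y$, and also as $y\to0$ with $\tau$ bounded. So the maximum is attained, and all three functions are continuous. Finally, let
\begin{equation}\label{eq:kstar}
\kappa_*=\max_{y,\tau>0}\frac{\ell(y,\tau)}{L(\tau)} .
\end{equation}
By Lemma~\ref{lem:rays} below, this maximum is attained at a unique value $\tau=\tau_*$, and $0<\kappa_*<1/2$. Put $\rho=(1+\tau_*^2)^{1/2}$. Numerically, $\kappa_*\approx0.27886$ and $\rho\approx3.18$. These decimal values are not used in the proofs.

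\begin{theorem}\label{thm:rate}
Let $d\to\infty$ and $k/d\to\kappa\in(0,1)$. Then
\[
\frac1d\log|\MNVA(d,k)|\longrightarrow R(\kappa),
\]
and $R(\kappa)$ has the same sign as $\kappa_*-\kappa$. If $\kappa\le\kappa_*$, then also $\frac1d\log\MPVA(d,k)\to R(\kappa)$. If $\kappa>\kappa_*$, then $\MPVA(d,k)=1$ for all large $d$.
\end{theorem}

\begin{theorem}\label{thm:window}
There is an absolute constant $C$ with the following property. For every $b_0>0$, all sufficiently large $d$ (depending on $b_0$), and all $k$ with $|k-\kappa_*d|\le b_0$,
\begin{equation}\label{eq:window}
\tfrac13\,\rho^{\kappa_*d-k}\le|\MNVA(d,k)|\le C\rho^{\kappa_*d-k}.
\end{equation}
Moreover, for any sequence $2\le k_d<d$, as $d\to\infty$,
\begin{align*}
\MNVA(d,k_d)\to0&\iff k_d-\kappa_*d\to+\infty,\\
\MNVA(d,k_d)\to-\infty&\iff k_d-\kappa_*d\to-\infty.
\end{align*}
For fixed $\varepsilon>0$, the largest $d$ with $\MNVA(d,k)\ge-\varepsilon$ is $k/\kappa_*+O_\varepsilon(1)$ as $k\to\infty$.
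\end{theorem}

By \eqref{eq:OVZ}, the exponential rate of $|\MNV(d,k)|$ is $\log2+\kappa\log\kappa+(1-\kappa)\log(1-\kappa)$ for $\kappa\le1/2$, and it is $0$ for $\kappa\ge1/2$. Table~\ref{tab} compares the two rates. For $\kappa_*<\kappa<1/2$ the general bound grows exponentially, while the Archimedean value decays exponentially.

\begin{table}[h]
\caption{Rounded exponential rates of the maximal negative volume when $k/d\to\kappa$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$\kappa$&$0.1$&$0.2$&$\kappa_*$&$0.4$&$0.5$&$0.7$&$0.9$\\\hline
all $k$-increasing&$0.368$&$0.193$&$0.101$&$0.020$&$0$&$0$&$0$\\\hline
Archimedean&$0.325$&$0.113$&$0$&$-0.012$&$-0.020$&$-0.044$&$-0.107$\\\hline
\end{tabular}
\end{table}

\section{Towards the proofs of Theorems \ref{thm:fixed}, \ref{thm:rate} and \ref{thm:window}}\label{sec:prep}

We first reduce the problem to one generator (Proposition~\ref{prop:red}) and give a general lower bound (Proposition~\ref{prop:low}). Four lemmas then lead to the upper bound for growing $k$ (Proposition~\ref{prop:up}). The upper bound for fixed $k$ rests on Proposition~\ref{prop:favard}.

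Write $N=-\MNVA(d,k)$ and $P=\MPVA(d,k)$. For $x\in[0,\infty)^n$ let $x_S=\sum_{j\in S}x_j$ and
\[
f_x(t)=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}(t-x_S)_+^{k-1},\qquad F(x)=f_x(1).
\]
Thus $f_x(t)=t^{k-1}F(x/t)$ for $t>0$. The value $F(x)$ is $0$ if some coordinate is $0$, and it does not change when a coordinate $x_j\ge1$ is deleted.

We use the following result \cite[Theorem 2.2 and Corollary 3.1]{MN09}, which builds on \cite{W56}. A generator $\psi$ defines a $k$-variate copula if and only if
\begin{equation}\label{eq:will}
\psi(t)=\int(1-t/r)_+^{k-1}\dd\nu(r)
\end{equation}
for a probability measure $\nu$ on $(0,\infty)$. These are the \emph{$k$-monotone} generators. They are convex, and their class shrinks as $k$ grows.

\begin{proposition}\label{prop:red}
The $d$-variate function $Q_\psi$ is a $k$-increasing quasi-copula if and only if $\psi$ is $k$-monotone. We have
\[
-N=\min_{[0,\infty)^d}F,\qquad P=\max_{[0,\infty)^d}F,
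\]
and both volumes are attained for the Clayton generator $\psi(t)=(1-t)_+^{k-1}$. The number $N$ is nondecreasing in $d$ and nonincreasing in $k$, and
\begin{equation}\label{eq:PN}
1\le P\le\max\{1,(d-1)N\}.
\end{equation}
\end{proposition}

\begin{proof}
If $Q_\psi$ is $k$-increasing, its $k$-variate margins are copulas, so $\psi$ is $k$-monotone. Conversely, let $\psi$ be $k$-monotone. Convexity gives $\psi(t+\psi^{-1}(b))-\psi(t+\psi^{-1}(a))\le b-a$ for $a\le b$ and $t\ge0$, so $Q_\psi$ is a quasi-copula. A box in a $k$-dimensional section has a volume of the form $\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\psi(t_0+x_S)$. This is the volume of $[\psi(t_0+x_1),\psi(t_0)]\times\prod_{j=2}^k[\psi(x_j),1]$ under the $k$-variate copula, so it is nonnegative.

The function $F$ attains its extremes on $[0,1]^d$ and takes the values $0$ and $1$. By continuity it suffices to consider boxes with $0<a_j<b_j$. Put $t_0=\sum_j\psi^{-1}(b_j)$ and $x_j=\psi^{-1}(a_j)-\psi^{-1}(b_j)$. By \eqref{eq:will},
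\[
V_{Q_\psi}(\mathcal B)=\int_{(t_0,\infty)}\Big(1-\frac{t_0}r\Big)^{k-1}F\Big(\frac{x}{r-t_0}\Big)\dd\nu(r)\in[\min F,\max F].
\]
For the Clayton generator, the box $\prod_j[\psi(x_j),1]$ has volume $F(x)$. This proves the formulas for $N$ and $P$. Monotonicity in $d$ follows by adding a coordinate equal to $1$, and monotonicity in $k$ follows from the nesting of the classes of generators.

For \eqref{eq:PN}, let $x_1\le\dots\le x_d$ and $w=(1-x_1)_+^{k-1}$. Then $F(x_1)=1-w$, and for $j\ge2$,
\[
F(x_1,\dots,x_j)-F(x_1,\dots,x_{j-1})=-f_{(x_1,\dots,x_{j-1})}(1-x_j)\le(1-x_j)_+^{k-1}N\le wN .
\]
Hence $F(x)\le1-w+w(d-1)N$.
\end{proof}

For $\re z>0$ and $x\in(0,\infty)^d$, termwise integration gives
\begin{equation}\label{eq:laplace}
\int_0^\infty f_x(t)e^{-zt}\dd t=(k-1)!\,z^{-k}\prod_{j=1}^d(1-e^{-zx_j}).
\end{equation}
Since $k\ge2$, the right side is integrable on vertical lines. Invert it on the line $z=c(1+i\tau)$, where $c>0$, and write $y_j=cx_j$. This yields
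\begin{equation}\label{eq:inv}
F(x)=\frac{(k-1)!\,e^cc^{1-k}}{2\pi}\int_{-\infty}^{\infty}\frac{e^{ic\tau}}{(1+i\tau)^{k}}\prod_{j=1}^d\big(1-e^{-y_j(1+i\tau)}\big)\dd\tau .
\end{equation}
We have $(k-1)!\,e^cc^{1-k}=k!\,e^kk^{-k}\,(c/k)\,e^{kI(c/k)}$ and $k!\,e^kk^{-k}\le e\sqrt k$. Therefore
\begin{equation}\label{eq:abs}
|F(x)|\le\sqrt k\,e^{kI(c/k)}\int_0^\infty\exp\Big(\sum_j\ell(y_j,\tau)-kL(\tau)\Big)\dd\tau\qquad(0<c\le k).
\end{equation}

For the lower bounds we use only the function $f=f_{(1,\dots,1)}$, with $d$ ones. Each value $f(t)/t^{k-1}$ is the volume of a cube $[a,1]^d$ under the Clayton quasi-copula. Let $f^+$ and $f^-$ be the positive and negative parts of $f$, and put
\[
J^\pm(y)=\frac{y^k}{(k-1)!}\int_0^\infty f^\pm(t)e^{-yt}\dd t .
\]

\begin{proposition}\label{prop:low}
For all $y>0$ and all real $\tau$ we have $N\ge J^-(y)$, $P\ge J^+(y)$ and
\[
J^+(y)\ge J^-(y)\ge\tfrac12\big(e^{d\ell(y,\tau)-kL(\tau)}-e^{d\ell(y,0)}\big).
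\]
\end{proposition}

\begin{proof}
The first two inequalities follow from $-Nt^{k-1}\le f(t)\le Pt^{k-1}$. Formula \eqref{eq:laplace} at $z=y$ gives $J^+-J^-=e^{d\ell(y,0)}$. At $z=y(1+i\tau)$ it gives $J^++J^-\ge e^{d\ell(y,\tau)-kL(\tau)}$.
\end{proof}

The next two lemmas take the place of symmetrization.

\begin{lemma}\label{lem:key}
For $y>0$ and $\tau\ne0$ we have $\ell(y,\tau)<\ell(y,0)+s(y)L(\tau)$.
\end{lemma}

\begin{proof}
Put $u=y/2$, $v=u|\tau|$ and $s=s(y)=u^2/\sinh^2u$. Since
\[
|1-e^{-y(1+i\tau)}|^2=(1-e^{-y})^2\big(1+\sin^2v/\sinh^2u\big),
\]
we must show that $\log(1+s\sin^2v/u^2)<s\log(1+v^2/u^2)$. The left side is maximal at $v=\pi/2$ and the right side increases, so we may assume $v\le\pi/2$. Both sides vanish at $v=0$. Comparing their derivatives in $v$, it suffices to prove
\[
\frac{\sin2v}{2v}\,(u^2+v^2)<u^2+s\sin^2v .
\]
Now $\frac{\sin 2v}{2v}\le\cos v\le1-\frac12\sin^2v$ and $v\sin v\cos v\le\sin^2v$. So the left side is at most $u^2+(1-u^2/2)\sin^2v$. Finally, $\sinh u\le ue^{u^2/6}$ gives $s\ge e^{-u^2/3}>1-u^2/2$.
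\end{proof}

\begin{lemma}\label{lem:conc}
The function $R_2$ is concave, and $\ell(y_\kappa,0)<R_2(\kappa)<0$. If $y_1,\dots,y_d>0$, $m=\sum_js(y_j)$ and $H=\sum_jh(y_j)$, then $H<m$ and
\[
mI(1-H/m)+\sum_j\ell(y_j,0)\le d\,R_2(m/d).
\]
\end{lemma}

\begin{proof}
Let $p(y)=y/(1-e^{-y})$. This function is increasing and greater than $1$, and $s=hp$. Hence $0<h<s$, which gives $H<m$ and $R_2(\kappa)>\ell(y_\kappa,0)$. We have
\[
R_2(s(y))=s\log\frac p{p-1}-h+\log(1-e^{-y}).
\]
Using $yh'=h(1-p)$, $yp'=p(1-h)$ and $ys'=s(2-p-h)$, we find
\[
y\frac{\mathrm d}{\mathrm dy}R_2(s(y))=ys'\log\frac p{p-1}-s\,\frac{1-h}{p-1}+s=-ys'\,I\Big(\frac p{p-1}\Big).
\]
Thus $R_2'(\kappa)=-I(p/(p-1))$ with $p=p(y_\kappa)$. This is negative and decreasing in $\kappa$. Since $R_2(0+)=0$, the function $R_2$ is negative and concave.

By convexity of $I$, we have $mI(1-H/m)\le\sum_js(y_j)I(1-h(y_j)/s(y_j))$. So the left side of the claimed inequality is at most $\sum_jR_2(s(y_j))$, and concavity of $R_2$ finishes the proof.
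\end{proof}

Put $\Lambda(\tau)=\sup_{y>0}\ell(y,\tau)$ for $\tau>0$.

\begin{lemma}\label{lem:rays}
\begin{enumerate}
\item There is a smooth function $Y$ with $\pi/2<\tau Y(\tau)<\pi$ such that $\ell(\cdot,\tau)$ increases on $(0,Y(\tau)]$ and $\Lambda(\tau)=\ell(Y(\tau),\tau)$.
\item The ratio $\Lambda/L$ attains its maximum $\kappa_*$ at exactly one point $\tau_*$. Moreover,
\[
0<\kappa_*<\tfrac12,\qquad(\Lambda-\kappa_*L)''(\tau_*)<0,\qquad Y(\tau_*)<y_{\kappa_*}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The derivative $\partial_y\ell$ has the sign of $g=e^y(\cos y\tau+\tau\sin y\tau)-1$, and $\partial_yg=(1+\tau^2)e^y\cos y\tau$. Also $g=0$ at $y=0$ and $g<0$ at $y=\pi/\tau$. So $g$ has exactly one zero $Y(\tau)$ in $(0,\pi/\tau]$. This zero is simple and exceeds $\pi/(2\tau)$, and $g$ is positive before it. For $y\ge\pi/\tau$ we have $\ell(y,\tau)\le\log(1+e^{-\pi/\tau})=\ell(\pi/\tau,\tau)$. This proves (1), and it also shows that
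\begin{equation}\label{eq:Lam}
0<\Lambda(\tau)\le\log\big(1+e^{-\pi/(2\tau)}\big).
\end{equation}

(2) Write $y=Y(\tau)$, $\xi=\tau y$ and $T=\tau^2$. The equation $g=0$ reads
\begin{equation}\label{eq:curve}
e^{-y}=\cos\xi+\tau\sin\xi .
\end{equation}
It gives $e^{2\Lambda}=(1+T)\sin^2\xi$. Since $\Lambda'=\partial_\tau\ell=ye^{-y-2\Lambda}\sin\xi$, we obtain
\[
K:=\frac{\Lambda'}{L'}=\frac{y^2e^{-y}}{\xi\sin\xi}=\frac{y}{1-e^y\cos\xi}=y-v,\qquad\text{where }v:=-\frac{\xi\cot\xi}{T}>0 .
\]

On $[\pi/2,2\pi/3]$ we have $\xi\sin\xi\ge\pi/2$ by concavity. Distinguishing the cases $\xi\le2\pi/3$ and $\xi\ge2\pi/3$, we get
\begin{equation}\label{eq:K}
0<K\le\max\Big\{\frac{2y^2e^{-y}}\pi,\ \frac y{1+e^y/2}\Big\}<\frac12 .
\end{equation}
If $y\le2$, then $\xi>2\pi/3$, since otherwise \eqref{eq:curve} would give $ye^{-y}=y\cos\xi+\xi\sin\xi\ge\pi/2-1>1/e$. Consequently,
\begin{equation}\label{eq:small}
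y\le2\quad\Longrightarrow\quad T>1\ \text{ and }\ Tv>1 .
\end{equation}

\noindent\textbf{Claim.} There is $\tau_0$ such that $K'>0$ on $(0,\tau_0)$ and $K'<0$ on $(\tau_0,\infty)$.

\smallskip\noindent\textit{Proof of Claim.} Let a dot denote the operator $-\tau(1+T)v\,\mathrm d/\mathrm d\tau$. Differentiating \eqref{eq:curve} and then $K$ gives
\[
\dot y=y(y-1+Tv),\qquad\dot\xi=\xi(K-1),\qquad\dot T=-2T(1+T)v,\qquad\dot K=-KE,
\]
where $E=(y-1)^2-v+Tv(v-1)$. So $K'$ has the sign of $E$.

Consider a zero of $E$. There $v>1$. Indeed, if $v\le1$, then $y<3/2$ by \eqref{eq:K}, and \eqref{eq:small} gives $E\le(y-1)^2-1<0$. At this zero we also have $\dot v=\dot y$, so
\[
\dot E=\dot y\,D-2T(1+T)v^2(v-1),\qquad\text{where }D=2y-3+T(2v-1).
\]
Recall that $y>v>1$. If $T\ge1$, then $\dot y>Tv^2$ and $D>2(1+T)(v-1)$. If $T<1$, then $y>2$ by \eqref{eq:small}, so $D>2Tv$, while $\dot y>v(1+T)(v-1)$. In both cases $\dot E>0$, that is, $E'<0$.

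Hence $E$ has at most one zero, where it changes sign from positive to negative. A zero exists because, by \eqref{eq:K}, the positive function $K$ tends to $0$ as $\tau\to0$ and as $\tau\to\infty$.\hfill$\blacksquare$

\smallskip
By \eqref{eq:Lam}, the positive function $\Lambda/L$ also tends to $0$ at both ends. So it attains its maximum, and $K=\Lambda/L=\kappa_*$ at every maximum point. In particular $0<\kappa_*<1/2$. For $\tau\le\tau_0$ we have $\Lambda(\tau)=\int_0^\tau KL'<K(\tau)L(\tau)$, so every maximum point exceeds $\tau_0$. By the Claim it is unique, and $(\Lambda-\kappa_*L)''(\tau_*)=K'(\tau_*)L'(\tau_*)<0$. Finally, Lemma~\ref{lem:key} gives $\kappa_*L(\tau_*)=\Lambda(\tau_*)<s(Y(\tau_*))L(\tau_*)$, whence $Y(\tau_*)<y_{\kappa_*}$.
\end{proof}

Since $P\ge1$, no bound on $|F|$ that is uniform in $x$ can show that $N$ is small. The next lemma removes the boxes that cause this obstruction.

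\begin{lemma}\label{lem:pos}
There is an absolute constant $d_0\ge3$ such that the following holds for $d\ge d_0$. If $x\in(0,\infty)^d$ and $c>0$ satisfy
\[
c+\sum_jh(cx_j)\le k\qquad\text{and}\qquad\sum_js(cx_j)\le k-d^{3/4},
\]
then $F(x)>0$.
\end{lemma}

\begin{proof}
Increase $c$ until the first condition is an equality. The second condition persists because $s$ decreases. Put $y_j=cx_j$ and $\sigma=k-\sum_js(y_j)\ge d^{3/4}>2$. By \eqref{eq:inv}, $F(x)$ is a positive multiple of $\int\chi$, where
\[
\chi(\tau)=\frac{e^{ic\tau}}{(1+i\tau)^k}\prod_j\frac{1-e^{-y_j(1+i\tau)}}{1-e^{-y_j}} .
\]
The function $\tau\mapsto\log(1-e^{-y(1+i\tau)})=-\sum_{n\ge1}n^{-1}e^{-ny(1+i\tau)}$ has first derivative $ih(y)$ and second derivative $s(y)$ at $0$. Its third derivative is bounded by $y^3\sum_nn^2e^{-ny}$, which is bounded uniformly in $y>0$. The linear term of $\log\chi$ vanishes by the choice of $c$, so $\log\chi(\tau)=-\sigma\tau^2/2+O(d|\tau|^3)$ with an absolute constant. Thus
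\[
\chi(w/\sqrt\sigma)=\exp\big(-w^2/2+O(d^{-1/8}|w|^3)\big).
\]
By Lemma~\ref{lem:key}, $|\chi(w/\sqrt\sigma)|\le(1+w^2/\sigma)^{-\sigma/2}\le(1+w^2/2)^{-1}$. Dominated convergence gives $\sqrt\sigma\int\chi\to\sqrt{2\pi}$ as $d\to\infty$, uniformly in all the other parameters.
\end{proof}

\begin{proposition}\label{prop:up}
Let $d\ge d_0$, $m=k-d^{3/4}>0$ and $\mu=m/d$. Then
\[
N\le2\sqrt k\,e^{dR_2(\mu)}+\sqrt k\int_{\{\tau>0:\,Y(\tau)<y_\mu\}}e^{d\Lambda(\tau)-kL(\tau)}\dd\tau\le4\sqrt k\,e^{dR(\mu)} .
\]
\end{proposition}

\begin{proof}
Since $k-m>2$, we have $\int_0^\infty e^{-(k-m)L(\tau)}\dd\tau<2$. If $Y(\tau)<y_\mu$, then $d\Lambda(\tau)-mL(\tau)\le dR_1(\mu)$. This proves the second inequality. For the first, let $F(x)<0$, so that all $x_j>0$.

\emph{Case 1: $\sum_js(kx_j)\le m$.} Choose $c\in(0,k]$ with $\sum_js(cx_j)=m$. Put $y_j=cx_j$ and $H=\sum_jh(y_j)<m$. By Lemma~\ref{lem:pos} we have $c>k-H$. As $I$ decreases on $(0,1]$,
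\[
kI(c/k)\le kI(1-H/k)=\sum_{n\ge2}\frac{H^n}{nk^{n-1}}\le mI(1-H/m).
\]
Lemmas~\ref{lem:key} and \ref{lem:conc} now give $kI(c/k)+\sum_j\ell(y_j,\tau)\le dR_2(\mu)+mL(\tau)$. By \eqref{eq:abs}, $|F(x)|\le2\sqrt k\,e^{dR_2(\mu)}$.

\emph{Case 2: $\sum_js(kx_j)>m$.} We use \eqref{eq:abs} with $c=k$ and $y_j=kx_j$. Fix $\tau$ with $Y(\tau)\ge y_\mu$. Replace each $y_j$ by $\min\{y_j,Y(\tau)\}$, which keeps $\sum_js(y_j)>m$. Then raise these numbers continuously towards $Y(\tau)$. Since $d\,s(Y(\tau))\le m$, we reach numbers $y_j'$ with $\sum_js(y_j')=m$. By Lemma~\ref{lem:rays}(1), neither step decreases any $\ell(y_j,\tau)$. Lemmas~\ref{lem:key} and \ref{lem:conc}, together with $I\ge0$, give
\[
\sum_j\ell(y_j,\tau)\le\sum_j\ell(y_j',0)+mL(\tau)\le dR_2(\mu)+mL(\tau).
\]
So these values of $\tau$ contribute at most $2\sqrt k\,e^{dR_2(\mu)}$ to \eqref{eq:abs}. For the remaining $\tau$ we use $\ell(y_j,\tau)\le\Lambda(\tau)$.
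\end{proof}

For fixed $k$ we need the Bohr--Favard inequality on the line \cite{H54}. Let $g$ be a bounded integrable real function such that $g^{(k-2)}$ is Lipschitz and $\hat g(\omega)=\int g(t)e^{-i\omega t}\dd t$ vanishes on $(-\Omega,\Omega)$. Then
\begin{equation}\label{eq:BF}
\|g\|_\infty\le\theta_k\Big(\frac\pi{2\Omega}\Big)^{k-1}\|g^{(k-1)}\|_\infty .
\end{equation}
Here $\theta_k(\pi/2)^{k-1}$ is the Favard constant of order $k-1$. Put
\[
\beta_n=\binom{n-1}{\lfloor(n-1)/2\rfloor}\sim\frac{2^n}{\sqrt{2\pi n}},\qquad U_n=\frac{(k-1)!\,\beta_n}{n^{k-1}} .
\]

\begin{proposition}\label{prop:favard}
Fix $k\ge2$ and $a>0$. As $n\to\infty$, uniformly in $x\in(0,\infty)^n$ with $\sum_jx_j\le a$,
\[
\|f_x\|_\infty\le(1+o(1))\,\theta_k\,(a/2)^{k-1}U_n .
\]
\end{proposition}

\begin{proof}
Almost everywhere, $f_x^{(k-1)}(t)=(k-1)!\sum_{x_S<t}(-1)^{|S|}$. Let $x_n$ be the smallest coordinate, and pair $S$ with $S\cup\{n\}$. The terms that do not cancel belong to the sets $S\subseteq\{1,\dots,n-1\}$ with $t-x_n\le x_S<t$. As in \cite{E45}, these sets form an antichain. Sperner's theorem gives $\|f_x^{(k-1)}\|_\infty\le(k-1)!\,\beta_n$.

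For $n>k$ the function $f_x$ has compact support, because an $n$-th difference annihilates polynomials of degree $k-1$. By \eqref{eq:laplace},
\[
|\hat f_x(\omega)|=\frac{(k-1)!}{|\omega|^k}\prod_{j=1}^n2\Big|\sin\frac{\omega x_j}2\Big|\le(k-1)!\,a^k\prod_{j>k}2\Big|\sin\frac{\omega x_j}2\Big| .
\]
Fix $0<\lambda<\lambda'<1$. On $[0,\infty)$, the function $|\sin u|$ is bounded by the concave nondecreasing function $\sin\min\{u,\pi/2\}$. For $|\omega|\le\lambda'\pi n/a$ and large $n$, the AM--GM and Jensen inequalities therefore bound the last product by
\[
\Big(2\sin\frac{\lambda'\pi n}{2(n-k)}\Big)^{n-k}=O\big((2-\delta)^n\big),
\]
where $\delta=\delta(\lambda')>0$.

Let $\Omega=\lambda\pi n/a$. Choose a smooth even function $\eta$ with $0\le\eta\le1$ that equals $1$ on $[-\Omega,\Omega]$ and vanishes for $|\omega|\ge\lambda'\pi n/a$. The Schwartz function $g_0$ with $\hat g_0=\eta\hat f_x$ satisfies $\|g_0\|_\infty+\|g_0^{(k-1)}\|_\infty=O(n^k(2-\delta)^n)$. Applying \eqref{eq:BF} to $f_x-g_0$ gives $\|f_x\|_\infty\le(1+o(1))\theta_k(a/(2\lambda))^{k-1}U_n$. Now let $\lambda\to1$.
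\end{proof}

\section{Proofs of Theorems \ref{thm:fixed}, \ref{thm:rate} and \ref{thm:window}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By \eqref{eq:OVZ}, $-\MNV(d,k)\sim\MPV(d,k)\sim U_d$. So we must show that $N\sim P\sim\theta_kU_d$.

\emph{Upper bound.} Fix $a>2$ and let $x_1\ge\dots\ge x_d>0$. Put $m=\lfloor\sqrt d\rfloor$, $x'=(x_{m+1},\dots,x_d)$ and $\Sigma=\sum_{j>m}x_j$. We have
\[
F(x)=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}f_{x'}(1-x_S),\qquad 2^mU_{d-m}\sim U_d .
\]
If $\Sigma\le a$, Proposition~\ref{prop:favard} therefore gives $|F(x)|\le(1+o(1))\theta_k(a/2)^{k-1}U_d$.

Suppose that $\Sigma>a$. For a uniformly random $S\subseteq\{1,\dots,d\}$ we have $|F(x)|\le2^d\Pr(x_S<1)$. If $x_m\ge4/m$, this event forces $|S\cap\{1,\dots,m\}|<m/4$, which has probability at most $e^{-m/8}$ by Hoeffding's inequality. If $x_m<4/m$, then $\sum_{j>m}x_j^2\le4\Sigma/m$, and the same inequality gives
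\[
\Pr(x_S<1)\le\exp\Big(-\frac{m(\Sigma-2)^2}{8\Sigma}\Big)\le\exp\Big(-\frac{m(a-2)^2}{8a}\Big).
\]
In both cases $|F(x)|=o(U_d)$ uniformly in $x$. Letting $a\to2$, we get $\max\{N,P\}\le(\theta_k+o(1))U_d$.

\emph{Lower bound.} Let $B$ be the density of the sum of $k$ independent uniform variables on $[0,1]$. By \eqref{eq:laplace},
\begin{equation}\label{eq:Bspline}
f(t)=(k-1)!\sum_j(-1)^j\binom{d-k}jB(t-j).
\end{equation}
Poisson summation gives the classical normalizing constant of the Euler spline \cite{S73}:
\[
\sum_{j\in\mathbb Z}(-1)^jB(k/2+j)=\sum_{j\in\mathbb Z}\Big(\frac{\sin((2j+1)\pi/2)}{(2j+1)\pi/2}\Big)^k=\theta_k .
\]
Take $t=n+k/2$ with $n\in\{\lfloor d/2\rfloor,\lfloor d/2\rfloor+1\}$. Only the terms with $|j-n|<k/2$ contribute to \eqref{eq:Bspline}, and for them $\binom{d-k}j\sim2^{1-k}\beta_d$. Since $t\sim d/2$, we get $f(t)/t^{k-1}\sim(-1)^n\theta_kU_d$. Both signs occur.
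\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Proposition~\ref{prop:up} and the continuity of $R$ give $\limsup d^{-1}\log N\le R(\kappa)$. The matching lower bound follows from two claims.

\smallskip\noindent\textbf{Claim 1.} If $R_1(\kappa)\ge R_2(\kappa)$, then $\liminf d^{-1}\log\min\{N,P\}\ge R_1(\kappa)$.

\smallskip\noindent\textit{Proof of Claim 1.} Apply Proposition~\ref{prop:low} at a point $(y,\tau)$ where $R_1(\kappa)$ is attained. By Lemma~\ref{lem:conc}, $\ell(y,0)\le\ell(y_\kappa,0)<R_2(\kappa)\le R_1(\kappa)$. So the subtracted term is exponentially smaller than the main term.\hfill$\blacksquare$

\smallskip\noindent\textbf{Claim 2.} $\liminf d^{-1}\log N\ge R_2(\kappa)$.

\smallskip\noindent\textit{Proof of Claim 2.} We show that, for $y$ slightly below $y_\kappa$, most of $J^-(y)$ comes from the lower tail of the gamma weight $t^{k-1}e^{-yt}$. For $\re z>0$ and $y>0$ put
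\[
\phi(z)=\log(1-e^{-z})-\kappa\log z,\qquad\Phi(y)=\max_{\xi\in\mathbb R}\re\phi(y+i\xi).
\]
Then $\phi'(y)=(h(y)-\kappa)/y$ and $\phi''(y)=(\kappa-s(y))/y^2$. For $y<y_\kappa$ we have $\phi''(y)<0$, and hence $\Phi(y)>\phi(y)$. For $y=y_\kappa$, Lemma~\ref{lem:key} shows that $\xi=0$ is the only maximum point. Since $\re\phi(y+i\xi)\le\log2-\kappa\log|\xi|$, the maximum points stay bounded as $y\to y_\kappa$, and so they tend to $0$.

Let $t_0=-\phi'(y_\kappa)=(\kappa-h(y_\kappa))/y_\kappa>0$, and fix $t_1$ with $t_0<t_1<\kappa/y_\kappa$. Choose $y_2<y_1<y_\kappa$ close to $y_\kappa$, and let $\xi_2$ be a maximum point for $y_2$. The segment from $y_2+i\xi_2$ to $y_1+i\xi_2$ is then close to $y_\kappa$, so $-\re\phi'<t_1$ on it. Hence
\begin{equation}\label{eq:slope}
\Phi(y_2)-\Phi(y_1)\le\re\big(\phi(y_2+i\xi_2)-\phi(y_1+i\xi_2)\big)<(y_1-y_2)t_1 .
\end{equation}

Invert \eqref{eq:laplace} on the line $\re z=y_2$, keeping a factor $|z|^{-2}$ for integrability. The maximum $\Phi(y_2)$ depends continuously on $\kappa$, and $(k-2)/d\to\kappa$. So, uniformly in $t\ge0$,
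\[
\frac{|f(t)|}{(k-1)!}\le e^{y_2t+d\Phi(y_2)+o(d)} .
\]
By \eqref{eq:slope}, the integral of $|f(t)|e^{-y_1t}/(k-1)!$ over $t\ge t_1d$ is therefore exponentially smaller than $e^{d\Phi(y_1)}$. On the other hand, Proposition~\ref{prop:low} and $\Phi(y_1)>\phi(y_1)$ give
\[
\int_0^\infty\frac{f^-(t)}{(k-1)!}\,e^{-y_1t}\dd t=y_1^{-k}J^-(y_1)\ge e^{d\Phi(y_1)-o(d)} .
\]
It follows that, for large $d$,
\[
e^{d\phi(y_1)}\le\int_0^{t_1d}\frac{f^-(t)}{(k-1)!}\,e^{-y_1t}\dd t\le N\,\frac{(t_1d)^ke^{-y_1t_1d}}{(k-1)!} .
\]
In the last step we used $f^-(t)\le Nt^{k-1}$ and the fact that $t^{k-1}e^{-y_1t}$ increases on $[0,t_1d]$, because $y_1t_1<\kappa$. Stirling's formula now gives
\[
\liminf d^{-1}\log N\ge\ell(y_1,0)+\kappa I(y_1t_1/\kappa).
\]
Let $y_1,y_2\to y_\kappa$ and then $t_1\to t_0$. The right side tends to $R_2(\kappa)$.\hfill$\blacksquare$

\smallskip
Thus $d^{-1}\log N\to R(\kappa)$. To find the sign of $R$, recall that $R_2<0$, that $\ell(y,0)<0$, and that $\ell\le\kappa_*L$. Hence $R_1(\kappa_*)\le0$. For $\kappa>\kappa_*$ the function $\ell-\kappa L$ is negative everywhere, so its attained maximum $R_1(\kappa)$ is negative. For $\kappa\le\kappa_*$, Lemma~\ref{lem:rays}(2) gives $Y(\tau_*)<y_\kappa$, so $R_1(\kappa)\ge(\kappa_*-\kappa)L(\tau_*)$. Therefore $R(\kappa)$ has the sign of $\kappa_*-\kappa$.

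If $\kappa\le\kappa_*$, then $R(\kappa)=R_1(\kappa)\ge0$, and the assertion about $P$ follows from Claim 1 and \eqref{eq:PN}. If $\kappa>\kappa_*$, then $(d-1)N\to0$, and \eqref{eq:PN} gives $P=1$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Write $k=\kappa_*d+b$ with $|b|\le b_0$. Proposition~\ref{prop:low} at $(Y(\tau_*),\tau_*)$ gives $N\ge\frac12\rho^{-b}-o(1)$. This proves the lower bound in \eqref{eq:window}.

For the upper bound we use the first inequality of Proposition~\ref{prop:up}. Here $\mu\to\kappa_*$, so its first term is exponentially small. Since $\tau Y(\tau)>\pi/2$, for large $d$ the domain of integration lies in $[\tau_1,\infty)$ for an absolute constant $\tau_1\in(0,\tau_*)$. Put $G=\Lambda-\kappa_*L$. By Lemma~\ref{lem:rays}(2), $G$ is negative on this interval except at $\tau_*$, where $G=0$ and $G''<0$. Also $G\le\log2-\kappa_*L$, which controls the tail. Laplace's method gives, uniformly for $|b|\le b_0$,
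\[
\sqrt k\int_{\tau_1}^\infty e^{dG(\tau)-bL(\tau)}\dd\tau\sim\rho^{-b}\sqrt{\frac{2\pi\kappa_*}{|G''(\tau_*)|}} .
\]
This proves \eqref{eq:window} with a constant independent of $b_0$.

Since $N$ is nonincreasing in $k$, it follows that for every fixed real $b$ and all large $d$,
\[
k\ge\kappa_*d+b\ \Longrightarrow\ N\le C\rho^{-b},\qquad k\le\kappa_*d+b\ \Longrightarrow\ N\ge\tfrac13\rho^{-b}.
\]
These implications give both equivalences. Finally, choose $b>0$ with $C\rho^{-b}<\varepsilon<\frac13\rho^b$. For large $k$ we have $N<\varepsilon$ at $d=\lfloor(k-b)/\kappa_*\rfloor$ and $N>\varepsilon$ at $d=\lceil(k+b)/\kappa_*\rceil$. Monotonicity in $d$ proves the last assertion.
\end{proof}

\section{Concluding remarks and future research}\label{sec:end}

We have determined how much the Archimedean structure improves the bounds of \cite{OVZ2}. For fixed $k$ the extreme volumes shrink asymptotically by the factor $\theta_k$. For growing $k$, negative volumes become negligible once $k-\kappa_*d\to+\infty$, whereas the full class requires $k/d\to1$.

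For $k=2$ there is no improvement in any dimension. By \eqref{eq:Bspline}, the lower Fr\'echet--Hoeffding bound $W(u)=(u_1+\dots+u_d-d+1)_+$ gives the cube $[1-1/n,1]^d$ the volume $(-1)^{n-1}\binom{d-2}{n-1}/n$. For $n=1,\dots,d-1$ these are exactly the numbers \eqref{eq:OVZ}. Since $W$ is ultramodular, and ultramodular functions are supermodular, the extreme volumes of ultramodular quasi-copulas are $\MNV(d,2)$ and $\MPV(d,2)$. This answers one of the questions raised in \cite[Section 5]{OVZ2}.

For $k\ge3$ our results are asymptotic, and we do not have a formula for finite $d$. The proofs show that cubes are extremal to the precision stated in the theorems. We do not know whether a cube is always exactly extremal. It would also be interesting to find the precise behavior of $\rho^{k-\kappa_*d}\,\MNVA(d,k)$ in the critical window, where Theorem~\ref{thm:window} determines it up to a constant factor.

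\end{document}
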